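# *Which Sources Have Few Classes?* A Linear–Quadratic Gap for Certified Fine-Tuning and the Sharp Range of the Symmetry Scaling Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kratsios, Cheng, Kim and Roy certify fine-tuning of an attention head to accuracy $O(1/q)$ by re-training one value per class in a partition of $q^d$ grid cells. For Pfaffian sources they obtain $\asymp q^r$ classes at slack $q^{-r}$, for $0<r\le1$. We determine how far these results extend.

Under the exact-symmetry hypothesis of their fine-tuning theorem, a non-constant analytic source has $\asymp q$ classes if it is a ridge function with a rational direction. Every other analytic source has at least $q^{2-o(1)}$ classes, at every scale.

For analytic sources which are not ridge functions, the scaling law extends to all $r<2$, with its sharp constant, outside a polynomially sparse set of scales. A Pfaffian example shows that both results fail at the exponent $2$ itself.

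Finally, replacing exact symmetry by the margin condition of their class-recovery theorem does not restore linear cost. For non-ridge sources, recovering such classes takes $\Omega(q^{2d+4})$ samples, essentially the square of the number needed to learn the task from scratch.

## 1 Introduction

How many different values must a smooth task take on a grid? In the model of [1], this number is the cost of fine-tuning. The model is an attention head

$$x\longmapsto AC\,\operatorname{Softmax}_\lambda\big((-\|x-u\|_\infty)_{u\in G_q}\big),$$

whose keys are the midpoints $G_q$ of the $q^d$ cells of a uniform grid on $[0,1]^d$. The matrix $C$ sorts the keys into $\kappa$ classes according to the values of a source task $f:[0,1]^d\to\mathbb R^D$. To reach accuracy $O(1/q)$ on a compatible Lipschitz task, one re-trains only the $D\kappa$ entries of $A$. The cost is therefore *linear* when $\kappa=O(q)$.

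### 1.1 The Class-Counting Problem: Where's the Margin?

Three results of [1] involve $\kappa$.

- The **fine-tuning theorem** assumes that $f$ is exactly constant on the midpoints of each class.
- The **fixed-grid recovery theorem** lets $f$ deviate from its class value by a slack $\eta$. It requires $\eta\le\Delta/16$, where $\Delta$ separates the class values.
- The **scaling law** gives $\kappa\asymp q^r$ at slack $\eta=cq^{-r}$, for $0<r\le1$. It covers scalar Pfaffian sources with non-vanishing gradient.

**The Gap: Slack Without Separation.** The classes supplied by the scaling law are adjacent intervals of values, so they need not satisfy either of the first two hypotheses. Indeed, [1] notes that combining these results would need an extension of its fine-tuning theorem. One could instead hope for a better partition, with few classes and a margin. We show that this is possible only for a very small family of sources.

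#### 1.1.1 First Contribution: A Linear–Quadratic Gap

Theorem 1 shows that the number of exact classes of a non-constant analytic source satisfies

$$\underbrace{\kappa\asymp q}_{f(x)=h(\langle a,x\rangle),\ a\in\mathbb Z^d}\qquad\text{or}\qquad\underbrace{\kappa\ge q^{2-o(1)}}_{\text{every other source}}.$$

No exponent strictly between $1$ and $2$ occurs, and the exponent $2$ is attained in every dimension $d\ge2$ (Proposition 2).

### 1.2 Scaling laws below the grid spacing

The restriction $r\le1$ in [1] comes from counting along grid lines, on which consecutive values differ by about $1/q$. At smaller slack, the count depends on how the values from different lines interleave. This is an arithmetic question.

#### 1.2.1 Second Contribution: The Sharp Range and the Price of a Margin

For analytic non-ridge sources, Theorem 3 extends the scaling law to all $r<2$ at almost every scale. It shows that cutting the range of $f$ into equal intervals is asymptotically optimal, including the constant. Theorem 4 and Corollary 5 deduce the cost of a margin, in classes and in samples.

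### Organization of the Paper

Section 2 fixes notation, and Sections 3 and 4 state the results. Section 5 discusses earlier work and Section 6 concludes. All proofs are in Section 7.

## 2 Preliminaries

### 2.1 Notation and Terminology

Throughout, $d\ge2$ and $G_q=q^{-1}(\mathbb Z+\frac12)^d\cap[0,1]^d$. A function on the cube is *analytic*, or $C^2$, if it is so on a neighbourhood of the cube. The Pfaffian sources of [1] are analytic. Lipschitz constants $L$ refer to $\|\cdot\|_\infty$.

We write $|E|$ for Lebesgue measure and $\operatorname{osc}f=\max f-\min f$. An estimate containing $\epsilon$ holds for every $\epsilon>0$. Implied constants may depend on $\epsilon$, on $f$ and on other fixed data, but never on the scale or the slack.

For $0<r<2$, a set of scales $\mathcal E\subset\mathbb N_+$ is *$r$-thin* if $\#(\mathcal E\cap[1,Q])\lesssim Q^{r/2+\epsilon}$. Such a set has density zero.

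### 2.2 Domain Symmetries

**Definition 1 (Class Count).** As in [1], a *symmetry* at scale $q$ is a partition $\mathcal S=\{\mathcal S_k\}_{k=1}^\kappa$ of $G_q$ into non-empty classes. A function $f$ is *$(\mathcal S,\eta)$-symmetric* if there are class values $\beta_k$ with $\|f(u)-\beta_k\|_\infty\le\eta$ for all $u\in\mathcal S_k$. We write $\kappa_q(f,\eta)$ for the least possible $\kappa$.

Thus $\kappa_q(f,0)=\#f(G_q)$ is the number of classes in the fine-tuning theorem of [1].

**Definition 2 (Certifiable Symmetry).** Let $D=1$. A symmetry with $\kappa\ge2$ is *certifiable* for $f$ if $f$ is $(\mathcal S,\eta)$-symmetric with

$$\Delta:=\min_{j\ne k}|\beta_j-\beta_k|>0\qquad\text{and}\qquad\eta\le\Delta/16 .$$

We write $\kappa^\star_q(f)$ for the least number of classes in a certifiable symmetry.

**Definition 3 (Ridge Functions and Turning Points).** We call $f$ a *ridge function* if $f(x)=h(\langle a,x\rangle)$ on the cube for some $h$ and some $a\ne0$. It is *rational* if one can take $a\in\mathbb Z^d$.

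A point $x$ is a *turning point* of a scalar $C^2$ function $f$ if $\nabla f(x)\ne0$ and $\nabla^2f(x)\tau\ne0$ for some $\tau\perp\nabla f(x)$. Equivalently, the unit normal $\nabla f/\|\nabla f\|_2$ has non-zero derivative at $x$. The turning points in $(0,1)^d$ form an open set $\mathcal R_f$.

## 3 Result 1: Exact Symmetries Are Linear or Quadratic

**Theorem 1 (Linear–Quadratic Gap).** Let $f:[0,1]^d\to\mathbb R^D$ be analytic and non-constant.

1. If $f$ is a rational ridge function, then $\kappa_q(f,0)\asymp q$.
2. Otherwise, $\kappa_q(f,0)\gtrsim q^{2-\epsilon}$ for every $q\in\mathbb N_+$.

*Proof.* See Section 7.2. ∎

**Proposition 2 (Sharpness).** The function $f_\star(x)=\exp(-(1+x_1)^2-(1+x_2)^2)$ is Pfaffian, maps $\mathbb R^d$ into $[0,1]$, has non-vanishing gradient on the cube, and is not a ridge function. For all $q\ge2$,

$$\kappa_q(f_\star,0)\lesssim q^2/\sqrt{\log q},$$

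and distinct values of $f_\star$ on $G_q$ differ by at least $e^{-8}/(4q^2)$.

*Proof.* See Section 7.1. ∎

### 3.1 Discussion

**When is the cost linear?** Among analytic sources, the fine-tuning theorem of [1] has linear cost precisely for rational ridge functions. When $d=2$, it saves no power of $q$ over re-training all $q^2$ values for any other source.

**The loss $q^\epsilon$.** Proposition 2 shows that one cannot take $\epsilon=0$ in Theorem 1, in any dimension.

## 4 Result 2: The Sharp Range of the Scaling Law

**Theorem 3 (Scaling Law for $r<2$).** Let $f:[0,1]^d\to\mathbb R$ be $C^2$ with $\mathcal R_f\ne\varnothing$. Fix $r\in(0,2)$ and $\theta\in(0,1)$. For all $q$ outside an $r$-thin set, and all $\eta\ge q^{-r}$,

$$(1-\theta)\,\frac{|f(\mathcal R_f)|}{2\eta}\ \le\ \kappa_q(f,\eta)\ \le\ \Big\lceil\frac{\operatorname{osc}f}{2\eta}\Big\rceil .$$

If $f$ is analytic and not a ridge function, then $\mathcal R_f\neq\varnothing$ and $|f(\mathcal R_f)|=\operatorname{osc}f$.

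*Proof.* See Section 7.4. ∎

The range of $r$ is optimal: by Proposition 2, the law $\kappa\asymp q^r$ fails for $f_\star$ whenever $r\ge2$. By Theorem 1, it fails for rational ridge functions whenever $r>1$.

### 4.1 The Price of a Margin

**Theorem 4 (Certifiable Symmetries).** Let $f:[0,1]^d\to\mathbb R$ be $C^2$ with $\mathcal R_f\ne\varnothing$.

1. For each $r\in(0,2)$, we have $\kappa_q^\star(f)\gtrsim q^r$ outside an $r$-thin set.
2. For every large $q$, we have $\kappa_q^\star(f)\gtrsim q^{4/3}$.
3. For every large $q$, every certifiable symmetry has $\Delta\lesssim q^{-2}$.

Moreover, a non-constant scalar analytic function satisfies $\kappa_q^\star=O(q^r)$ for some $r<2$ if and only if it is a rational ridge function.

**Corollary 5 (Sample Cost of Class Recovery).** Let $f$ be $L$-Lipschitz and $C^2$ with $\mathcal R_f\ne\varnothing$. Let $q$ be large and let $\mathcal S$ be certifiable for $f$. Assume uniform inputs and $\mathcal N(0,\sigma^2)$ noise.

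Then some $(L+1)$-Lipschitz function $f'$ has a certifiable symmetry $\mathcal S'\ne\mathcal S$, with the same slack and no new class values, for which the following holds. Any procedure that outputs $\mathcal S$ under $f$ and $\mathcal S'$ under $f'$, each with probability at least $3/4$, needs

$$N\gtrsim\sigma^2q^{2d+4}$$

samples.

*Proofs.* See Section 7.5. ∎

### 4.2 Discussion

**Recovering classes versus recovering the task.** By [1], $O(q^{d+2}\log q)$ samples recover a Lipschitz task to accuracy $O(1/q)$. The fixed-grid theorem there, with localization radius a small multiple of $\Delta$, recovers the classes from $O(\Delta^{-d-2}\log q)$ samples. For $f_\star$ this is $O(q^{2d+4}\log q)$. So Corollary 5 is sharp up to a logarithm.

**Scope.** Theorems 1 and 4 concern exact or separated classes, which are what [1] certifies. They do not exclude linear-cost fine-tuning by a method that works at slack $\asymp1/q$ and tolerates misassigned cells.

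## 5 Relation to Counting Theorems

**Expanding functions.** The Elekes–Rónyai theorem [6] gives superlinear image sizes for polynomials on arbitrary product sets. The exponents $4/3$ and $3/2$ were obtained in [12] and [14]. Such results must exclude every function $h(g_1(x_1)+g_2(x_2))$. On uniform grids, Theorem 1 excludes only rational ridge functions and reaches the optimal exponent.

**Points on level sets.** Bounding each level curve separately, as in Bombieri and Pila [4], cannot pass the exponent $3/2$, since a parabola can contain $\asymp\sqrt q$ grid points. We count pairs with $f(u)=f(v)$ instead. The deep inputs are the results of Pila and Wilkie [11] and of Vermeulen [17]. The latter already handles most rational polynomials. It is not sharp for cubic hypersurfaces, which we treat using the structure of the relation $f(u)=f(v)$.

**Separated values.** The closest precursor of Theorem 3 that we know is due to Iosevich and Rudnev [9]. They find $\asymp q^2$ separated values when $f$ is a smooth, well-curved norm and $d\ge4$. The inequality of Robert and Sargos [13] gives $q^{2-\epsilon}$ separated values for $x_1^\alpha+x_2^\alpha$ with $\alpha\ne0,1$. Both results hold at every scale, and both use homogeneity, which Theorem 3 does not assume.

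**Rational points near hypersurfaces.** Theorem 3 uses a count of the kind proved by Huang [8]; see also [15]. Huang assumes non-vanishing Gaussian curvature, which fails along the diagonal of $\{f(u)=f(v)\}$. We therefore prove the count we need in Section 7.3, as a tool for which we claim no novelty. The method is the system of integral inequalities of Eskin, Margulis and Mozes [7]. Lattices attached to tangent planes are used in a similar way in [2].

## 6 Conclusion

For analytic sources, the certificates of [1] have linear cost only for rational ridge functions. The next possible exponent is $2$, which is also where the scaling law ends. We do not know whether the exceptional scales in Theorem 3 can be removed. For certifiable symmetries at those scales, we have proved only the exponent $4/3$.

## 7 Proofs

### 7.1 Turning Points

**Lemma 6.** If a scalar analytic $f$ is not a ridge function, then $\mathcal R_f$ is dense in the cube and $|f(\mathcal R_f)|=\operatorname{osc}f$.

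*Proof.* The set $\mathcal R_f$ is where the analytic matrix $\nabla^2f\,(\|\nabla f\|_2^2I-\nabla f\nabla f^\top)$ is non-zero. Suppose that this matrix vanishes identically. On a ball where $\nabla f\neq0$, the unit normal is then a constant $a$. By analyticity, $\partial_\tau f\equiv0$ for all $\tau\perp a$, so $f$ is a ridge function. Hence the matrix is not identically zero, and $\mathcal R_f$ is dense.

Join two points of $\mathcal R_f$ at which $f$ is nearly minimal and nearly maximal. By analyticity, only finitely many points of this segment lie outside $\mathcal R_f$. So $f(\mathcal R_f)$ contains all but finitely many intermediate values. ∎

Both main proofs use $\Phi(u,v)=f(u)-f(v)$. Let $x_0$ be a turning point, $\tau\perp\nabla f(x_0)$ and $b\in\mathbb R^d$. The vector $\xi=(b+\tau,b-\tau)$ is tangent to $\{\Phi=0\}$ at $(x_0,x_0)$, and

$$\langle\nabla^2\Phi\,\xi,\xi\rangle=4\langle\nabla^2f(x_0)\tau,b\rangle.\tag{1}$$

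Thus the second fundamental form of $\{\Phi=0\}$ takes both signs at that point.

*Proof of Proposition 2.* Each partial derivative of $f_\star$ is a polynomial times $f_\star$, so $f_\star$ is Pfaffian. Its level sets are circular cylinders whose axis misses the cube.

For $u\in G_q$, we have $f_\star(u)=e^{-n/(4q^2)}$, where $n\le32q^2$ is a sum of two integer squares. This gives the separation. By Landau's theorem [10], there are $O(X/\sqrt{\log X})$ sums of two squares up to $X$, which gives the count. ∎

### 7.2 Exact Symmetries

We use the divisor bound and three published results.

- **(T1)** [11, Proposition 6.2] Let $W\subset\mathbb R^4$ be the graph of an analytic function on a closed box in $\mathbb R^3$. Then $W\cap q^{-1}\mathbb Z^4$ lies on $O(q^\epsilon)$ algebraic hypersurfaces, of degree bounded in terms of $\epsilon$.
- **(T2)** [17] Let $P\in\mathbb Z[y_1,\dots,y_4]$ be absolutely irreducible, of degree at least $4$, and not a polynomial in two linear forms. Then $P$ has $O(X^{2+\epsilon})$ integer zeros in $[-X,X]^4$. The constant depends only on $\deg P$ and $\epsilon$.
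- **(T3)** [16, Lemma 3.5] For non-zero integers $a,b,c$, the equation $ax^2+by^2=c$ has $O((|abc|X)^\epsilon)$ integer solutions in $[-X,X]^2$.

Consider a non-singular integer conic with non-degenerate quadratic part and coefficients of size $q^{O(1)}$. Completing squares in (T3) shows that it has $O(q^\epsilon)$ integer points of size $O(q)$.

**Proposition 7 (Few Collisions).** Let $F$ be analytic on an open subset of $\mathbb R^2$ containing a turning point. Then there is a non-empty open set $U$ such that, for all $q$,

$$\#\{(u,v)\in(U\cap q^{-1}\mathbb Z^2)^2:\ F(u)=F(v)\}\lesssim q^{2+\epsilon}.$$

*Proof.* **Step 1: Straight level curves.** Suppose that the level curves near the turning point have zero curvature. In a small disc $U$ they are segments, so the unit normal is a function of the level. This function has non-zero derivative. After shrinking $U$, each direction therefore belongs to at most one level.

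A level containing two grid points has a primitive direction $w\in\mathbb Z^2$ with $\|w\|_2\lesssim q$. It contains $O(q/\|w\|_2)$ grid points. Hence the count is

$$\lesssim q^2+\sum_{0<\|w\|_2\lesssim q}q^2/\|w\|_2^2\lesssim q^2\log(2q).$$

Otherwise, choose a point $x_0$ at which $\nabla F\ne0$ and the level curve has non-zero curvature. This is a turning point. Near $(x_0,x_0)$, the set $\{F(u)=F(v)\}$ is a graph $W$ as in (T1). It suffices to count the grid points of $W$.

**Step 2: Transcendental $W$.** If a polynomial $R$ of degree at most $k$ does not vanish identically on $W$, then

$$\#(W\cap\{R=0\}\cap q^{-1}\mathbb Z^4)\lesssim_k q^2.\tag{2}$$

Indeed, these sets have dimension at most $2$ and form a definable family in the o-minimal structure $\mathbb R_{\rm an}$. By cell decomposition [5, Chapter 3], each is a union of $O_k(1)$ cells. Each cell projects injectively to some pair of coordinates, which proves (2).

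If no non-zero polynomial vanishes on $W$, then (T1) and (2) finish the proof.

**Step 3: Algebraic $W$.** Otherwise, the complex polynomials vanishing on $W$ form a prime ideal of height one. It is generated by an irreducible $P$. By (2), we may discard the zeros of any fixed polynomial that is not a multiple of $P$.

Write $P=\sum_i\omega_iP_i$, with non-zero rational polynomials $P_i$ and with $\omega_i\in\mathbb C$ linearly independent over $\mathbb Q$. Every rational zero of $P$ is a zero of $P_1$. So we are done unless $P$ is proportional to $P_1$, and we may assume that $P$ has integer coefficients.

Suppose that $P$ were a polynomial in two linear forms. Wherever $\nabla P\ne0$, the hypersurface $W$ would be locally invariant under a plane of translations. Such points are dense in $W$, so its second fundamental form would have rank at most one everywhere. This contradicts (1).

If $\deg P\ge4$, we now conclude by applying (T2) to $q^{\deg P}P(y/q)$.

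**Step 4: A divisibility argument.** We claim that the bound holds whenever

$$P=B(y)\,t+C(y)\quad\text{with $B$ non-constant},\tag{3}$$

in some integer coordinate system $(y_1,y_2,y_3,t)$ on $\mathbb R^4$.

Say that $B$ involves $y_1$. Since $P$ is irreducible, $B$ and $C$ are coprime. Thus there are integer polynomials with $B_1B+C_1C=R(y_2,y_3)\not\equiv0$. On $W$ this gives $R=B\cdot(B_1-C_1t)$. Discard the zeros of $R$ and of the leading coefficient of $B$ in $y_1$.

Fix one of the $O(q^2)$ remaining pairs $(y_2,y_3)$. For a fixed large $k$, the integer $q^kB(y)$ divides the non-zero integer $q^{2k}R(y_2,y_3)$. So $B(y)$ has $O(q^\epsilon)$ possible values. Each leaves $O(1)$ choices of $y_1$, and then $t$ is determined. This proves the claim.

**Step 5: Central conics.** From now on $\deg P\le3$. Use the coordinates $(u,w)$, where $w=v-u$. Since $W$ contains a piece of the diagonal, $P(u,0)\equiv0$.

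Hence $P$ has degree at most $2$ in $u$. Its quadratic part in $u$ is $w_1A_1(u)+w_2A_2(u)$, for integer quadratic forms $A_1,A_2$. Let $\delta(w)$ be the discriminant of this part. It is an integer quadratic form in $w$.

Suppose that $\delta\not\equiv0$, and discard its zeros. Let $\Gamma(w)$ be the $3\times3$ determinant of the conic $P(\cdot,w)=0$. If $\Gamma\not\equiv0$, discard its zeros too. By (T3), each of the $O(q^2)$ remaining values of $w$ contributes $O(q^\epsilon)$ points.

If $\Gamma\equiv0$, then $P$ splits into two factors, linear in $u$, over $\mathbb C(w)(\sqrt\delta)$. By irreducibility and Gauss's lemma, $\delta$ is not the square of a complex linear form. So $\delta$ is non-degenerate.

Each conic is now a pair of crossing lines. It has at most one rational point, unless $\delta(qw)=z^2$ for an integer $1\le z\lesssim q$. Applying (T3) for each $z$ shows that this happens for $O(q^{1+\epsilon})$ values of $w$. Each of these contributes $O(q)$ points, as required.

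**Step 6: The remaining case.** Suppose that $\delta\equiv0$. Every combination of $A_1$ and $A_2$ is then degenerate, so both are multiples of the square of one rational linear form. After a change of coordinates in $GL_2(\mathbb Z)$, that form is $u_1$. Thus

$$P=B(w)\,u_2+C(u_1,w),\qquad B(0)=0.$$

If $B\not\equiv0$, then (3) applies. So assume that $P$ depends only on $(u_1,v_1,w_2)$.

The level curves are curved, so we may move $x_0$ slightly and shrink $W$ to ensure that $\partial_2F\ne0$. This does not change $P$. On $W$, the coordinate $w_2$ is now an analytic function of $(u_1,v_1,u_2)$. It is a root of $P(u_1,v_1,\cdot)$, so it does not depend on $u_2$. Writing the level curve through $x_0$ as the graph of $g$, we obtain

$$W=\{w_2=g(v_1)-g(u_1)\},\qquad g''\ne0 .$$

Fixing a generic $u_1$ shows that $g$ is algebraic. Let $g_1,\dots,g_m$ be its branches. By continuation in $u_1$ and $v_1$ separately, all $m^2$ functions $g_i(v_1)-g_j(u_1)$ are roots of $P(u_1,v_1,\cdot)$.

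These roots are distinct. Otherwise two branches would differ by a non-zero constant, and the finite set of branches would be invariant under adding that constant. Hence $m^2\le3$. So $g$ is rational, and $P$ has degree one in $w_2$.

If the coefficient of $w_2$ is non-constant, then (3) applies again. Otherwise $P=cw_2-w_1R(u_1,w_1)$, with an integer $c\ne0$ and an integer polynomial $R$. Discard the points with $w_2=0$, and fix one of the $O(q^2)$ pairs $(u_2,w_2)$. The integer $qw_1$ divides $cq^3w_2\ne0$, which leaves $O(q^\epsilon)$ choices of $w_1\neq0$. Each determines $u_1$, since $g(u_1+w_1)-g(u_1)$ is strictly monotone in $u_1$. ∎

*Proof of Theorem 1.* If $a\in\mathbb Z^d$, then $\langle a,u\rangle$ takes $O(q)$ values on $G_q$. Conversely, some partial derivative of some component of $f$ is non-zero on a ball, so $f$ takes $\gtrsim q$ values along a grid line. This proves part 1.

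For part 2, we first reduce to $D=1$. For each non-zero $a\in\mathbb Z^d$, the vectors $\lambda\in\mathbb R^D$ for which $\langle\lambda,f\rangle$ is a function of $\langle a,x\rangle$ form a proper subspace. Choose $\lambda$ outside these countably many subspaces, and replace $f$ by $\langle\lambda,f\rangle$.

Suppose that $f=h(\langle a,\cdot\rangle)$. Some ratio $a_i/a_j$ is then irrational. On a ball where $\nabla f\ne0$, the function $f$ is injective on the midpoints of each grid plane parallel to $e_i$ and $e_j$. So it takes $\gtrsim q^2$ values.

Now suppose that $f$ is not a ridge function. The function $\langle x,\nabla f(x)\rangle$ is not identically zero, since otherwise $f\equiv f(0)$. By Lemma 6, it is non-zero at some $x\in\mathcal R_f$. Put $H=\nabla^2f(x)$.

There is a $\tau\perp\nabla f(x)$ for which $\langle H\tau,\tau\rangle$ and $\langle H\tau,x\rangle$ are not both zero. Otherwise, polarization would give $H\tau=0$ for all such $\tau$. Thus $(s,t)\mapsto f(sx+t\tau)$ has a turning point at $(1,0)$.

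This is an open condition on $(x,\tau)$. We may therefore assume that $x=a/n$ and $\tau=b/n$, where $a$ has odd integer entries and $b$ has even integer entries. Then $F(s,t)=f(sa+tb)$ has a turning point at $(1/n,0)$. Near that point, $(s,t)\mapsto sa+tb$ sends $q^{-1}(\mathbb Z+\frac12)^2$ into $G_q$.

Apply Proposition 7 at scale $2q$. For large $q$, the set $U$ contains $\asymp q^2$ points of $q^{-1}(\mathbb Z+\frac12)^2$, with $O(q^{2+\epsilon})$ colliding pairs. By Cauchy–Schwarz, $F$ takes $\gtrsim q^{2-\epsilon}$ values on them. ∎

### 7.3 Counting Near a Hypersurface

Let $\Lambda\subset\mathbb R^m$ be a lattice of covolume one. For a subspace $V$ spanned by lattice vectors, let $\operatorname{d}(V)$ be the covolume of $V\cap\Lambda$ in $V$, with $\operatorname{d}(\{0\})=1$. Put

$$\alpha_i(\Lambda)=\max_{\dim V=i}\operatorname{d}(V)^{-1},\qquad\alpha(\Lambda)=\max_{0\le i\le m}\alpha_i(\Lambda)\ge1 .$$

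For $g\in SL_m(\mathbb R)$, we have $\alpha_i(g\Lambda)\le\|{\wedge^i}g^{-1}\|\,\alpha_i(\Lambda)$. We also use [7, Lemma 5.6]:

$$\operatorname{d}(V\cap V')\operatorname{d}(V+V')\le\operatorname{d}(V)\operatorname{d}(V').\tag{4}$$

**Lemma 8 (Riemann Sums).** Let $\psi$ be Lipschitz and supported in a ball about the origin. For $R\ge1$ and $z\in\mathbb R^m$,

$$\Big|\sum_{v\in\Lambda+z}\psi(v/R)-R^m\!\int\psi\Big|\lesssim R^{m-1}\alpha(\Lambda).$$

The constant depends only on $m$, the radius of the ball, and the Lipschitz constant.

*Proof.* Let $\lambda_1\le\dots\le\lambda_m$ be the successive minima of $\Lambda$. Hadamard's inequality gives $(\lambda_1\cdots\lambda_i)^{-1}\le\alpha$. Minkowski's second theorem gives $\lambda_1\cdots\lambda_m\asymp1$, so $\lambda_m\lesssim\alpha$.

If $\lambda_m\le R$, compare each term with the integral over its Voronoi cell. The cells have volume one and diameter $O(\lambda_m)$. Only $O(R^m)$ of them matter, and each contributes an error $O(\lambda_m/R)$.

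If $\lambda_m>R$, then the integral term is $O(R^m)=O(R^{m-1}\alpha)$. By the standard lattice-point bound [3], the number of non-zero terms in the sum is

$$\lesssim\prod_{i\le m}(1+R/\lambda_i)\lesssim\sum_{i<m}\frac{R^i}{\lambda_1\cdots\lambda_i}\lesssim R^{m-1}\alpha .\qquad∎$$

The next lemma shows that $\alpha$ is small on average for the lattices attached to the tangent planes of a graph.

**Lemma 9 (Mean Height).** Let $B\subset\mathbb R^{m-2}$ be a closed cube with an edge parallel to a unit vector $e$. Let $h$ be $C^2$ near $B$, with $\partial_e^2h\ne0$ on $B$. Define $g_{T,x}\in SL_m(\mathbb R)$ by

$$g_{T,x}(q,p,z)=\Big(q/T,\ \ p-qx,\ \ T\big(z-qh(x)-\langle\nabla h(x),p-qx\rangle\big)\Big).$$

Then $\int_B\alpha(g_{T,x}\mathbb Z^m)\,dx\lesssim T^\epsilon$ for $T\ge1$.

*Proof.* Write $H=\nabla^2h(x)$ and $\gamma=\langle He,e\rangle$. For an integer $M\ge2$, put $a_M=\operatorname{diag}(M^{-1},I,M)$, so that $g_{MT,x}=a_Mg_{T,x}$. Define

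$$n_s(\xi_0,\xi,\zeta)=\big(\xi_0,\ \xi-s\xi_0e,\ \zeta-s\langle He,\xi\rangle+\tfrac12s^2\gamma\xi_0\big).$$

By Taylor's theorem, as $T\to\infty$,

$$g_{T,x+se/T}\,g_{T,x}^{-1}=n_s+o(1),\tag{5}$$

uniformly in $x\in B$ and $s\in[0,1]$. The constants $C_0,C_1$ below do not depend on $M$ or $x$.

**Step 1: Vectors.** We claim that every non-zero $v\in\wedge^i\mathbb R^m$ satisfies

$$\int_0^1\|a_Mn_sv\|^{-1}ds\le C_0\|v\|^{-1}.\tag{6}$$

Write $\xi=te+\xi'$ with $\xi'\perp He$, and divide $\zeta$ by $\gamma$. This change of coordinates and its inverse are bounded uniformly in $x$. Both $a_M$ and $n_s$ fix $\xi'$. On the remaining three coordinates,

$$a_Mn_s(\xi_0,t,\zeta)=\big(Z''/M,\,-Z'(s),\,MZ(s)\big),\qquad Z(s)=\zeta-st+\tfrac12s^2\xi_0 .$$

This three-dimensional action has determinant one and preserves $t^2-2\xi_0\zeta$. It is therefore isomorphic to its own exterior square. Hence $\wedge^i\mathbb R^m$ is a direct sum of copies of it and of the trivial action. By passing to the largest component of $v$, it suffices to prove (6) for a unit vector $(\xi_0,t,\zeta)$.

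For such a vector, $|Z|+|Z'|+|Z''|\ge2c$ on $[0,1]$, for an absolute $c>0$. If $|Z''|\le c$, then the integrand in (6) is bounded. Otherwise write $Z=\frac12Z''((s-s_0)^2-\beta)$ and substitute $y=M(s-s_0)$. The integral is at most a constant times

$$\int_{\mathbb R}\frac{dy}{1+|y^2-M^2\beta|}\le\int_{\mathbb R}\frac{dy}{1+(|y|-M\sqrt{\beta_+})^2}\le2\pi .$$

**Step 2: Lattices.** Let $0<i<m$, and let $V$ attain $\alpha_i(\Lambda)$. Let $v$ be the wedge of a basis of $V\cap\Lambda$. By (4), any other $V'$ of dimension $i$ satisfies

$$\operatorname{d}(V')^2\ge\operatorname{d}(V)\operatorname{d}(V')\ge(\alpha_{i-j}\alpha_{i+j})^{-1}$$

for some $j\ge1$. Let $\Omega=\Omega(M)\ge1$ bound all the norms $\|{\wedge^i}(a_Mn_s)^{-1}\|$. Then

$$\alpha_i(a_Mn_s\Lambda)\le\|a_Mn_sv\|^{-1}+\Omega\max_{j\ge1}\sqrt{\alpha_{i-j}(\Lambda)\alpha_{i+j}(\Lambda)} .$$

Put $b=1/(m\Omega)$ and $\mathcal A=\sum_{i=0}^mb^{i(m-i)}\alpha_i$. The exponent $i(m-i)$ exceeds the mean of the exponents at $i-j$ and $i+j$ by $j^2$. So $b^{i(m-i)}\sqrt{\alpha_{i-j}\alpha_{i+j}}\le b\mathcal A$. Summing over $i$ and using (6), with $C_0\ge1$, gives

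$$\int_0^1\mathcal A(a_Mn_s\Lambda)\,ds\le(C_0+1)\,\mathcal A(\Lambda).\tag{7}$$

**Step 3: Iteration.** For fixed $M$, (5) gives $g_{MT,x+se/T}=(I+o(1))\,a_Mn_s\,g_{T,x}$. Hence, for $T\ge T_0(M)$,

$$\int_0^1\mathcal A(g_{MT,x+se/T}\mathbb Z^m)\,ds\le2(C_0+1)\,\mathcal A(g_{T,x}\mathbb Z^m)\le C_1\int_0^1\mathcal A(g_{T,x+se/T}\mathbb Z^m)\,ds .$$

The first inequality uses (7). The second holds because the matrices in (5) are bounded independently of $M$.

Let $J(T)=\int_B\mathcal A(g_{T,x}\mathbb Z^m)\,dx$. Enlarge $T_0$ so that the side of $B$ is a multiple of $1/T_0$. For $T=M^kT_0$, cut each line of $B$ parallel to $e$ into intervals of length $1/T$. Summing the last inequality over these intervals gives $J(MT)\le C_1J(T)$.

Changing $T$ by a factor of at most $M$ changes $J$ by a factor $O_M(1)$. Therefore $J(T)\lesssim_MT^{\log C_1/\log M}$ for all $T\ge1$. Since $\alpha\lesssim_M\mathcal A$, taking $M$ large proves the lemma. ∎

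**Lemma 10 (Weighted Count).** Let $\Phi$ be $C^2$ near $y_0\in\mathbb R^n$, with $\Phi(y_0)=0$ and $\nabla\Phi(y_0)\ne0$. Suppose that the quadratic form $\nabla^2\Phi(y_0)$ is not identically zero on $\nabla\Phi(y_0)^\perp$. Then $y_0$ has a neighbourhood $O$ with the following property.

Fix a Lipschitz function $\Upsilon$ with compact support in $(0,\infty)\times O\times\mathbb R$, and put

$$\Psi(q,p)=\Upsilon\big(q/Q,\ p/q,\ \Phi(p/q)/\eta\big).$$

There is an $\eta_0>0$ such that, for $Q^{-2}\le\eta\le\eta_0$,

$$\sum_{q\in\mathbb N_+}\ \sum_{p\in(\mathbb Z+\frac12)^n}\Psi(q,p)=\int\Psi+O(\eta^{1/2}Q^{n+\epsilon}).$$

*Proof.* Permute coordinates and write $y=(y',y_n)$. Near $y_0$, the zero set of $\Phi$ is a graph $y_n=h(y')$ with $\nabla^2h(y_0')\ne0$.

Choose a small cube $B$ about $y_0'$ as in Lemma 9. Choose an open interval $I\supset h(B)$ such that $|\partial_n\Phi|\gtrsim1$ on $B\times I$. Let $O=B'\times I$, where $B'$ is the concentric open cube of half the size.

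Set $T=\eta^{-1/2}$ and $R=Q/T\ge1$. Let $\vartheta$ be a Lipschitz function of integral one, supported in the unit ball of $\mathbb R^{n-1}$. For small $\eta_0$,

$$\Psi=T^{n-1}\int_B\Psi_x\,dx,\qquad\Psi_x(q,p)=\Psi(q,p)\,\vartheta\big(T(p'/q-x)\big).$$

Use the coordinates $Y=(Y_0,Y',Y_n)=R^{-1}g_{T,x}(q,p)$, and put $a=Y'/Y_0$ and $b=Y_n/Y_0$. Then $q/Q=Y_0$ and

$$y:=p/q=\big(x+a/T,\ \ h(x)+\langle\nabla h(x),a\rangle/T+b/T^2\big).$$

Thus $\Psi_x=\psi_x(Y)$, where $\psi_x(Y)=\Upsilon(Y_0,y,T^2\Phi(y))\,\vartheta(a)$.

On the support of $\psi_x$, we have $Y_0\asymp1$, $\|a\|_2\le1$ and $|y_n-h(y')|\lesssim T^{-2}$. By Taylor's theorem, $|b|\lesssim1$ there. So the supports are uniformly bounded.

The derivative of $T^2\Phi(y)$ in $b$ is $\partial_n\Phi(y)=O(1)$. Its gradient in $a$ is

$$T\big[\nabla_{y'}\Phi(y)+\partial_n\Phi(y)\nabla h(x)\big].$$

The bracket vanishes at $y=(x,h(x))$, so it is $O(1/T)$ for bounded $(a,b)$. Hence the $\psi_x$ are uniformly Lipschitz.

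Lemmas 8 and 9, with $m=n+1$, now bound the total error by a constant times

$$T^{n-1}R^n\int_B\alpha(g_{T,x}\mathbb Z^{n+1})\,dx\lesssim Q^nT^{\epsilon-1}\le\eta^{1/2}Q^{n+\epsilon}.\qquad∎$$

### 7.4 The Scaling Law

**Proposition 11 (Few Gaps).** Let $f$ be $C^2$ and let $E\subset f(\mathcal R_f)$ be compact. There is an $\eta_0>0$ such that, for $Q^{-2}\le\eta\le\eta_0$,

$$\sum_{Q\le q\le2Q}\big|\{y\in E:\operatorname{dist}(y,f(G_q))>\eta\}\big|\lesssim\eta^{-1/2}Q^\epsilon .$$

*Proof.* By compactness, we may take $E$ to be a small interval about $f(x_0)$, where $x_0\in\mathcal R_f$. By (1), Lemma 10 applies to $\Phi(u,v)=f(u)-f(v)$ at $(x_0,x_0)$, with $n=2d$.

Choose a smooth $\omega\ge0$ with $\omega(x_0)>0$. We take its support so small that it lies in the open cube, that $\omega(u)\omega(v)$ is supported in $O$, and that some $\partial_jf$ does not vanish on it.

Use $f$ as a coordinate in place of $x_j$. This shows that the image of $\omega\,dx$ under $f$ has a compactly supported $C^1$ density $\rho$, with $\rho(f(x_0))>0$. Put

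$$\mu_q=q^{-d}\sum_{u\in G_q}\omega(u)\,\delta_{f(u)},\qquad\chi=\eta^{-1}\mathbf 1_{[-\eta/2,\eta/2]}.$$

Then

$$\|\mu_q*\chi\|_2^2=\eta^{-1}q^{-2d}\sum_{u,v\in G_q}\omega(u)\omega(v)\big(1-|\Phi(u,v)|/\eta\big)_+ .$$

Fix a Lipschitz $\phi\ge\mathbf 1_{[1,2]}$ supported in $[\frac12,3]$. Apply Lemma 10 with

$$\Upsilon(s,(u,v),t)=\phi(s)s^{-2d}\omega(u)\omega(v)(1-|t|)_+ ,$$

and divide by $\eta Q^{2d}$. We obtain

$$\sum_q\phi(q/Q)\,\|\mu_q*\chi\|_2^2=Q\Big(\int\phi\Big)\|\rho*\chi\|_2^2+O(\eta^{-1/2}Q^\epsilon).$$

The function $\omega\cdot(\rho*\chi*\chi)\circ f$ is Lipschitz uniformly in $\eta$. Comparing its Riemann sum with its integral gives

$$\langle\mu_q*\chi,\rho*\chi\rangle=\|\rho*\chi\|_2^2+O(1/q).$$

Also, $\sum_q\phi(q/Q)=Q\int\phi+O(1)$. Expanding the square therefore yields

$$\sum_{Q\le q\le2Q}\|\mu_q*\chi-\rho*\chi\|_2^2\lesssim\eta^{-1/2}Q^\epsilon .$$

If $E$ and $\eta_0$ are small, then $\rho*\chi\gtrsim1$ on $E$. On the other hand, $\mu_q*\chi$ vanishes at every point farther than $\eta$ from $f(G_q)$. The claim follows. ∎

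*Proof of Theorem 3.* The upper bound follows by cutting the range of $f$ into intervals of length $2\eta$, as in [1]. The last assertion is Lemma 6.

For the lower bound, put $\ell=|f(\mathcal R_f)|>0$ and $t=\theta/3$. Choose a compact $E\subset f(\mathcal R_f)$ with $|E|\ge(1-t)\ell$. For each large dyadic $Q$, apply Proposition 11 with slack $\zeta=t(2Q)^{-r}$.

By Markov's inequality, the $\zeta$-neighbourhood of $f(G_q)$ has measure at least $(1-2t)\ell$ for all but $O(Q^{r/2+\epsilon})$ scales $q\in[Q,2Q]$. The exceptions, together with the small scales, form an $r$-thin set.

At any other scale, let $\eta\ge q^{-r}$, so that $\zeta\le t\eta$. If $\kappa$ intervals of radius $\eta$ cover $f(G_q)$, then $2\kappa(1+t)\eta\ge(1-2t)\ell$. Hence $\kappa\ge(1-\theta)\ell/(2\eta)$. ∎

### 7.5 Certifiable Symmetries

Let $f$ be $L$-Lipschitz. In a certifiable symmetry, some two adjacent midpoints lie in different classes. So $\Delta-2\eta\le L/q$, and

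$$\Delta\le\frac{8L}{7q}.\tag{8}$$

**Lemma 12 (Dense Values Force Many Classes).** Let $I$ be an interval and let $q>3L/|I|$. Suppose that at least half of $I$, in measure, lies within $\zeta$ of $f(G_q)$. Then $\kappa_q^\star(f)\ge|I|/(8\zeta)$.

*Proof.* Take a certifiable symmetry. The intervals of radius $\eta+\zeta$ about its class values cover half of $I$. By (8), $\Delta<|I|/2$.

If $\zeta\le\Delta/16$, these intervals have length at most $\Delta/4$ and have $\Delta$-separated centres. They then cover at most $(|I|/\Delta+2)\Delta/4<|I|/2$ of $I$, a contradiction. Hence $\zeta>\Delta/16\ge\eta$, and so $4\zeta\kappa\ge|I|/2$. ∎

**Lemma 13 (Midpoints Near a Hyperplane).** Let $a\in\mathbb R^d$ with $a_j\ne0$. Suppose that $|a_i/a_j-k/b|\le b^{-2}$ for some $i\ne j$ and some reduced fraction $k/b$. For each $z\in\mathbb R^d$, there is a $u\in q^{-1}(\mathbb Z+\frac12)^d$ with

$$\|u-z\|_\infty\lesssim b/q\qquad\text{and}\qquad|\langle a,u-z\rangle|\le2|a_j|/(bq).$$

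The constant depends only on $\|a\|_1/|a_j|$.

*Proof.* Let $u_0$ be a point of this grid nearest to $z$, and put $\beta=q\langle a,u_0-z\rangle/a_j=O(1)$. Since $k$ and $b$ are coprime, there are integers $0\le s<b$ and $t=O(b)$ with $|\beta+sk/b+t|\le1/(2b)$. Take $u=u_0+(se_i+te_j)/q$. ∎

*Proof of Theorem 4.* Fix $x_0\in\mathcal R_f$.

**Part 1.** Take a compact interval $I\subset f(\mathcal R_f)$ of positive length. By Proposition 11 and Markov's inequality, the hypothesis of Lemma 12 holds with $\zeta=q^{-r}$ outside an $r$-thin set.

**Part 2.** Choose $j$ with $\partial_jf(x_0)\ne0$. Since $x_0$ is a turning point, some slope $\varrho=\partial_if/\partial_jf$ has non-zero gradient there. Take a short segment through $x_0$ along which both $f$ and $\varrho$ have non-vanishing derivative. Parametrize it as $z(y)$, for $y\in I$, with $f(z(y))=y$.

Put $M=q^{1/3}$. By Dirichlet's theorem, each $\varrho(z(y))$ is within $1/(bM)$ of a reduced fraction with denominator $b\le M$. The set of $y$ for which $b\le cM$ has measure

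$$\lesssim\sum_{b\le cM}b\cdot\frac1{bM}\le c.$$

Fix $c>0$ so that this measure is at most $|I|/2$. For every other $y$, apply Lemma 13 with $a=\nabla f(z(y))$. For large $q$, Taylor's theorem gives a $u\in G_q$ with

$$|f(u)-y|\lesssim\frac1{bq}+\frac{b^2}{q^2}\lesssim q^{-4/3}.$$

Now apply Lemma 12.

**Part 3.** For $\tau$ as in Definition 3, the derivative $\partial_\tau f$ takes both signs near $x_0$. Approximating and scaling $\tau$, we find $w\in\mathbb Z^d$ and interior points $x_\pm$ with $\partial_wf(x_+)>L$ and $\partial_wf(x_-)<0$.

Follow a path of adjacent midpoints $u$ that stays within $O(1/q)$ of the segment from $x_+$ to $x_-$. Consider the difference $f(u+w/q)-f(u)$ along this path. Since $f$ is $C^2$, it changes by $O(q^{-2})$ at each step.

For large $q$, the difference starts above $L/q$, which exceeds $2\eta$ by (8), and it ends below zero. So at some step it passes from above $2\eta$ to at most $2\eta$. A difference above $2\eta$ involves two different classes, and is therefore at least $\Delta-2\eta$. Hence

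$$\tfrac34\Delta\le\Delta-4\eta\lesssim q^{-2}.$$

**The characterization.** For rational ridge functions, $\kappa^\star_q(f)\le\kappa_q(f,0)\lesssim q$ for large $q$. Non-ridge functions are covered by Lemma 6 and part 1.

It remains to treat $f=h(\langle a,\cdot\rangle)$ with some $a_i/a_j$ irrational. Let $I$ be the image under $f$ of a closed ball in the open cube. Let $b$ run through the denominators of the convergents of $a_i/a_j$, and put $q=Cb$ for a fixed large integer $C$.

For $z$ in the ball, the point $u$ of Lemma 13 then lies in the cube. Since $h$ is Lipschitz, $|f(u)-f(z)|\lesssim q^{-2}$. Lemma 12 gives $\kappa_q^\star(f)\gtrsim q^2$ along this sequence of scales. ∎

*Proof of Corollary 5.* We use Le Cam's two-point method. Choose classes $j\ne k$ with $|\beta_j-\beta_k|=\Delta$, and a midpoint $u\in\mathcal S_j$. Put

$$f'(x)=f(x)+(\beta_k-\beta_j)\big(1-\|x-u\|_\infty/\Delta\big)_+ .$$

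This function is $(L+1)$-Lipschitz. By Theorem 4, for large $q$ we have $\Delta<1/q$ and $\kappa\ge3$. In particular, $f'=f$ at every other midpoint.

Move $u$ to class $k$, deleting class $j$ if it becomes empty. This gives a certifiable symmetry $\mathcal S'\ne\mathcal S$ of $f'$.

The Kullback–Leibler divergence between the two laws of $N$ samples is at most $N\Delta^2(2\Delta)^d/(2\sigma^2)$. A successful procedure forces their total variation distance to be at least $1/2$. By Pinsker's inequality, the divergence is then at least $1/2$. Part 3 of Theorem 4 now gives

$$N\ge2^{-d}\sigma^2\Delta^{-d-2}\gtrsim\sigma^2q^{2d+4}.\qquad∎$$
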